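# Proximity Without Averaging: Nearly Tight Last-Iterate Bounds for the Stochastic Saddle Point Method under Curved Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents whose decisions are coupled by proximity constraints can be coordinated with the stochastic saddle point method of Arrow and Hurwicz. For merely convex losses, the known rates concern time averages. They do not cover the decisions that the agents currently hold, which under consensus constraints can oscillate forever. We show that the curvature of constraints such as $\frac12\|x_i-x_j\|_2^2\le\gamma_{ij}$ damps these oscillations at a quantifiable rate, even for linear or nonsmooth losses. We assume a compact domain, Lipschitz data, curved constraints, and the existence of a saddle point. The primal and dual updates share a deterministic step-size. For every schedule whose squared steps sum to at most one, we give a formula for the worst-case optimality residual of the last iterate, exact up to a squared logarithm. After $T$ steps of size $1/\sqrt T$, this residual is $\Theta(T^{-1/6})$. The best rate of the method is $T^{-1/5}$ if the steps may not depend on $T$, and $T^{-1/4}$, up to logarithms, if they may. The upper bounds extend to suboptimality and constraint violation. For quadratic constraints on grids, they do not depend on the number of agents. The main tool is a regularizing effect for the saddle point flow, analogous to that of Brezis for gradient flows.

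## I. Introduction

We study networks in which each agent observes its own data stream and must keep its decision close to those of its neighbors. Koppel, Sadler, and Ribeiro [1] formulated this problem and applied to it the saddle point method of Arrow and Hurwicz [2]. Using a dual regularizer as in [3], they bounded the time-averaged suboptimality by $O(T^{-1/2})$ and the time-averaged constraint violation by $O(T^{-1/4})$.

Their stated aim, however, is convergence of the iterates themselves to a primal-dual optimal pair. The distinction matters online, where an agent acts on its current iterate. A constraint can hold on average while being violated by a constant half of the time. The experiments in [1] suggest that the form of the constraint is relevant: the same method settles under proximity constraints and oscillates under consensus constraints.

Later work extended the averaged guarantees to asynchronous operation [4], compressed messages [5], and link failures [6]. For the iterates, it is known that the method can fail under consensus constraints when agents have only partial observations [7]. In continuous time, convergence can be restored by strict convexity, by a nonlinear modification of the constraints, or by regularization [2], [8]–[10]. These arguments are asymptotic and give no rate.

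Last-iterate rates are available when the operator is strongly monotone or cocoercive [11], which Lagrangian operators in general are not. They are also available for other algorithms on smooth problems. The extragradient method has rate $T^{-1/2}$ without noise [12]. With noise, regularized single-loop methods reach about $T^{-1/4}$ [13], and more elaborate schemes are faster [14], [15].

In this paper we determine how fast the unmodified method converges when the constraints are curved in the sense of Assumption 2, as squared distances are. Given step-sizes $\epsilon_1,\dots,\epsilon_T$, define

$$\tau_k=\sum_{t=k}^T\epsilon_t,\qquad q_k=\Big(\sum_{t=k}^T\epsilon_t^2\Big)^{1/2},\qquad \Gamma_T=\max_{0\le k\le T}\min\Big\{q_k,\sqrt{q_k/\tau_k}\Big\},\tag{1}$$

with the conventions $q_0=1$, $\tau_0=\tau_1$, and $q_{T+1}=\tau_{T+1}=0$. Suppose that $q_1\le1$. We prove that, over problems satisfying Assumptions 1–4, the worst-case optimality residual of the last iterate lies between $c\,\Gamma_T$ and $C\,\Gamma_T\log^2(2/\Gamma_T)$. For particular schedules we obtain the following.

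| Step-sizes | Worst-case residual |
|---|---|
| Constant $\epsilon\in[1/T,1/\sqrt T]$ | $\Theta\big((\epsilon T)^{-1/2}+\epsilon^{1/3}\big)$ |
| $\epsilon=1/\sqrt T$, as in [1] | $\Theta(T^{-1/6})$ |
| Best sequence independent of $T$ | $O(T^{-1/5})$ always, $\Omega(T^{-1/5})$ infinitely often |
| Best schedule for a given $T$ | $\Omega(T^{-1/4})$ and $O(T^{-1/4}\log^{5/2}T)$ |

We assume no smoothness, strict convexity, strict complementarity, or error bound. To our knowledge, no rate for the primal-dual iterates of this method was known in this generality. The lower bounds concern this method and the residual. They are not lower bounds for all algorithms.

The difficulty is that the curvature of a constraint enters the Lagrangian multiplied by a dual variable, which may be arbitrarily small. We show that a nonnegative multiplier cannot move much while staying small. This yields a counterpart of the regularizing effect of Brezis for gradient flows [16, Thm. 3.2]. We combine it with two familiar ideas: comparing discrete and continuous monotone dynamics [17], and working backward from the last iterate over windows of increasing length [18], [19].

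Section II states the problem and Section III the algorithm. Section IV proves the upper bounds and Section V the lower bounds. Section VI treats estimation in sensor networks, and Section VII concludes.

## II. Problem Formulation

Let $\mathcal G=(V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and $M$ edges, and let $n_i$ be the neighborhood of node $i$. Agent $i$ selects $x_i$ in a compact convex set $\mathcal X\subset\mathbb R^p$ and has the loss $F_i(x_i)=\mathbb E[f_i(x_i,\theta_i)]$. Each edge $e=(i,j)$ has a proximity function $h_{ij}$ and a tolerance $\gamma_{ij}$. The functions $F_i$ and $h_{ij}$ are convex and finite everywhere. The network solves

$$\min_{x\in\mathcal X^N}F(x):=\sum_{i=1}^NF_i(x_i)\quad\text{s.t.}\quad g_e(x):=h_{ij}(x_i,x_j)-\gamma_{ij}\le0,\quad e\in\mathcal E.\tag{2}$$

To compare networks of different sizes, we measure stacked vectors per edge. Thus $\langle v,w\rangle=v^\top w/M$ and $\|v\|^2=\langle v,v\rangle$. The ordinary Euclidean norm is written $\|\cdot\|_2$.

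**Example (Estimation of a Random Field).** Sensor $i$ receives noisy measurements $\theta_{i,t}$ of the local field value through a matrix $H_i$. The formulation in [1] is

$$f_i(x_i,\theta_i)=\|H_ix_i-\theta_i\|_2^2,\qquad h_{ij}(x_i,x_j)=\tfrac12\|x_i-x_j\|_2^2.\tag{3}$$

If a sensor takes fewer than $p$ measurements at a time, its loss is not strictly convex.

## III. Algorithm Development

The Lagrangian is $\mathcal L(x,\lambda)=F(x)+\lambda^\top g(x)$, defined for $z=(x,\lambda)$ in $Z=\mathcal X^N\times\mathbb R_+^M$. With deterministic steps $\epsilon_t>0$ and a parameter $\delta\ge0$, the stochastic saddle point method is

$$x_{t+1}=\mathcal P_{\mathcal X^N}[x_t-\epsilon_t\hat v_t],\qquad\lambda_{t+1}=\big[(1-\delta\epsilon_t^2)\lambda_t+\epsilon_t\hat g_t\big]_+.\tag{4}$$

In the decentralized implementation, $\hat g_t=g(x_t)$ and

$$\hat v_{i,t}=\nabla f_i(x_{i,t},\theta_{i,t})+\sum_{j\in n_i}\lambda_{ij,t}\nabla_{x_i}h_{ij}(x_{i,t},x_{j,t}),$$

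with subgradients where needed. Our analysis also allows other unbiased estimates. The factor $1-\delta\epsilon_t^2$ results from differentiating the regularized Lagrangian of [1], with one multiplier per edge. The choice $\delta=0$ gives the classical method.

The optimality conditions of (2) read $0\in Az$, where

$$A(x,\lambda)=\big\{(v+n,\;m-g(x)):\ v\in\partial_x\mathcal L(x,\lambda),\ n\in\mathcal N_{\mathcal X^N}(x),\ m\le0,\ m^\top\lambda=0\big\}\tag{5}$$

and $\mathcal N$ denotes the normal cone. Let $s(z)=\min\{\|a\|:a\in Az\}$.

The operator $A$ is maximal monotone with domain $Z$ [20]. By [16, Thm. 3.1], the inclusion $\dot z\in-Az$ has a unique Lipschitz solution $u\mapsto S_uz$ starting from each $z\in Z$. This *saddle point flow* satisfies

$$\|S_uz-S_uy\|\le\|z-y\|,\qquad\Big\|\frac{d}{du}S_uz\Big\|=s(S_uz)\ \text{ a.e.},\qquad u\mapsto s(S_uz)\text{ is nonincreasing}.\tag{6}$$

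For nonsmooth problems, $s$ can be large arbitrarily close to a solution. We therefore measure accuracy by the *residual*

$$\mathcal R(z)=\min_{y\in Z}\big\{\|z-y\|+s(y)\big\}.\tag{7}$$

The minimum is attained because $A$ has a closed graph. The residual is 1-Lipschitz and vanishes exactly at saddle points. It is within a factor of two of the usual proximal residual $\|z-(I+A)^{-1}z\|$.

**Remark 1 (Consensus).** Take two agents with scalar decisions, zero losses, $\delta=0$, and the constraint $x_i-x_j=0$ with a multiplier of either sign. Away from the boundary of $\mathcal X$, each iteration multiplies $\frac12(x_i-x_j)^2+\lambda^2$ by $1+2\epsilon_t^2$. The iterates thus move away from the solutions. The same happens near the solution for $F=x_j-x_i$ and $|x_i-x_j|\le1$. A positive tolerance alone does not give convergence.

## IV. Convergence Analysis

We collect the problem constants in one number $B\ge1$. The letters $C$ and $c$ denote positive constants that depend only on $B$ and may change from line to line. Let $\mathcal F_t$ be the history before $(\hat v_t,\hat g_t)$ is drawn.

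**Assumption 1** (Regularity). For $x,x'\in\mathcal X^N$ and every edge $e$,
$$|g_e(x)|\le B,\qquad\|g(x)-g(x')\|\le B\|x-x'\|,\qquad|F(x)-F(x')|/M\le B\|x-x'\|.$$

**Assumption 2** (Curvature). For $x,x'\in\mathcal X^N$, every edge $e$, and every $v\in\partial g_e(x)$,
$$g_e(x')\ge g_e(x)+v^\top(x'-x)+B^{-1}\big(g_e(x')-g_e(x)\big)^2.\tag{8}$$

**Assumption 3** (Stochastic gradients). We have $\mathbb E[\hat v_t\mid\mathcal F_t]\in\partial_x\mathcal L(x_t,\lambda_t)$, $\mathbb E[\hat g_t\mid\mathcal F_t]=g(x_t)$, and
$$\mathbb E\big[\|\hat v_t\|^2+\|\hat g_t\|^2\mid\mathcal F_t\big]\le B^2(1+\|\lambda_t\|^2).$$

**Assumption 4** (Initialization). The point $z_1\in Z$ is deterministic and $\delta\le B$. There is a saddle point $z^*=(x^*,\lambda^*)$ with $\|\lambda^*\|\le B$ and $\|z_1-z^*\|\le B$.

**Remark 2.** Inequality (8) is of the type satisfied by exp-concave functions [21]. It requires no curvature in directions along which $g_e$ is constant. Section VI verifies it for (3). The analysis in this section does not use the graph, so it applies to any convex program that satisfies the assumptions. Moreover, a convex constraint $g_e\le0$ with $|g_e|\le B$ can be rewritten as $\exp(g_e)-1\le0$, which satisfies (8) with constant $2\exp(3B)$. We therefore also obtain rates for this classical modification [2], [8].

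The residual controls both performance measures of [1].

**Proposition 1.** *Under Assumptions 1 and 4, every $z=(x,\lambda)\in Z$ satisfies*
$$\|[g(x)]_+\|\le B\,\mathcal R(z),\qquad|F(x)-F(x^*)|/M\le C(1+\|z-z^*\|)\,\mathcal R(z).\tag{9}$$

**Proof:** See Appendix A. ∎

The next lemma compares two trajectories of the flow. Its first inequality controls multipliers that are large, and its second controls multipliers that are small. The third reduces the comparison of total speeds to that of dual speeds.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $z(u)=(x(u),\lambda(u))$ and $z'(u)=(x'(u),\lambda'(u))$ be trajectories of the flow. Put $d=\|z(0)-z'(0)\|$ and $\bar s=\max\{s(z(0)),s(z'(0))\}$. For all $\tau,\ell>0$,*

$$\frac1M\sum_e\int_0^\tau(\lambda_e+\lambda_e')(\dot\lambda_e-\dot\lambda_e')^2\,du\le Bd^2,\tag{10}$$

$$\frac1M\sum_e\int_0^\tau\dot\lambda_e^2\,\mathbf 1\{\lambda_e<\ell\}\,du\le\bar s\big(2\ell+\sqrt{B\ell\tau}\big),\tag{11}$$

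$$\int_0^\tau\big(\|\dot z\|^2-\|\dot z'\|^2\big)du\le4\bar sd+2\int_0^\tau\big(\|\dot\lambda\|^2-\|\dot\lambda'\|^2\big)du.\tag{12}$$

**Proof:** See Appendix B. ∎

For the gradient flow of a convex function, Brezis proved that $s(S_\tau z)\le s(y)+\|z-y\|/\tau$. No estimate of this kind holds for general saddle point flows, since they include rotations. Curved constraints restore one.

**Theorem 1** (Regularizing effect). *Let Assumptions 1 and 2 hold, and put $\Phi(\rho)=\rho+\rho^2$. For all $z,y\in Z$, $\tau>0$, and $\alpha\in(0,1]$,*
$$s(S_\tau z)^2\le(1+\alpha)\,s(y)^2+C\alpha^{-3}\,\Phi\big(\|z-y\|/\tau\big).\tag{13}$$
*In particular, if a saddle point exists, then $s(S_\tau z)=O(\tau^{-1/2})$.*

**Proof:** The case $z=y$ follows from (6). Otherwise apply Lemma 1 to the trajectories from $z$ and $y$. Put $\rho=d/\tau$ and $r=\sqrt{\Phi(\rho)}$, so that $\rho\le r$ and $\sqrt\rho\le r$.

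Where $\lambda_e+\lambda'_e\ge d$, we use (10). Elsewhere both multipliers are below $d$, and we use (11) with $\ell=d$ for each trajectory. This gives
$$\frac1\tau\int_0^\tau\|\dot\lambda-\dot\lambda'\|^2du\le B\rho+4\bar s\big(2\rho+\sqrt{B\rho}\big)\le C(r^2+\bar sr).$$

By (6), the left side of (12) is at least $\tau\,[s(S_\tau z)^2-s(y)^2]$. On its right side, $\|\dot\lambda\|^2-\|\dot\lambda'\|^2\le2\bar s\|\dot\lambda-\dot\lambda'\|$. The Cauchy–Schwarz and Young inequalities give, for any $\beta\in(0,1]$,
$$s(S_\tau z)^2-s(y)^2\le C\big(\bar sr+\bar s^{3/2}r^{1/2}\big)\le\beta\bar s^2+C\beta^{-3}\Phi(d/\tau).\tag{14}$$

It remains to remove the dependence on $s(z)$, which enters through $\bar s$. Put $\psi(\tau)=s(S_\tau z)^2$. Apply (14) to $S_{\tau/2}z$ and $S_{\tau/2}y$ over a time $\tau/2$. By (6) and $\Phi(2\rho)\le4\Phi(\rho)$,
$$\psi(\tau)\le(1+\beta)s(y)^2+\beta\,\psi(\tau/2)+C\beta^{-3}\Phi(d/\tau).$$
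Take $\beta=\alpha/8$ and iterate. Since $\psi\le s(z)^2<\infty$, the remainder $\beta^k\psi(2^{-k}\tau)$ tends to zero. Hence
$$\psi(\tau)\le\frac{1+\beta}{1-\beta}\,s(y)^2+C\beta^{-3}\Phi(d/\tau)\sum_{k\ge0}(4\beta)^k,$$
which implies (13). For the last claim, let $y$ be a saddle point. ∎

To transfer this estimate to the algorithm, we bound the distance between the iterates and the flow.

**Lemma 2.** *Let Assumptions 3 and 4 hold and let $q_1\le1$. For $t\le T$ and every $\mathcal F_t$-measurable $y\in Z$,*
$$\mathbb E\big[\|z_{t+1}-S_{\epsilon_t}y\|^2\mid\mathcal F_t\big]\le(1+\epsilon_t^2)\|z_t-y\|^2+C\epsilon_t^2\big(1+\|\lambda_t\|^2+s(y)^2\big).\tag{15}$$
*Consequently, for $1\le k\le l\le T+1$,*
$$\mathbb E\|z_k-z^*\|^2\le C,\qquad\mathbb E\|z_l-S_{\tau_k-\tau_l}z_k\|^2\le Cq_k^2.\tag{16}$$

**Proof:** See Appendix C. ∎

A single comparison with the flow does not give the sharp rate, because a window long enough for the flow to slow down also accumulates too much noise. We instead restart the flow at a geometric sequence of times. Theorem 1 lets each restarted trajectory inherit the low speed of the preceding one.

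**Theorem 2** (Last iterate). *Let Assumptions 1–4 hold and let $\sum_{t=1}^T\epsilon_t^2\le1$. Then*
$$\big(\mathbb E\,\mathcal R(z_{T+1})^2\big)^{1/2}\le C\,\Gamma_T\log^2(2/\Gamma_T).\tag{17}$$
*Moreover, for every $1\le k\le T$,*
$$\big(\mathbb E\,\mathcal R(z_{T+1})^2\big)^{1/2}\le C\Big(\tau_k^{-1/2}+\max_{k\le t\le T}\epsilon_t^{1/3}\Big).\tag{18}$$
*The same bounds hold for $\mathbb E\|[g(x_{T+1})]_+\|$ and for $\mathbb E|F(x_{T+1})-F(x^*)|/M$.*

**Proof:** Fix $w\ge2$ and an integer $J\ge0$ with $2^Jw\le\tau_1$. For $0\le j\le J$, let $k_j$ be the largest index with $\tau_{k_j}\ge2^jw$, and put $k_{-1}=T+1$. Since every step is at most one,
$$2^jw\le\tau_{k_j}\le2^jw+1,\qquad u_j:=\tau_{k_j}-\tau_{k_{j-1}}\ge2^{j-2}w.$$
Define $y_j=S_{u_j}z_{k_j}$. By (16), $\mathbb E\|z_{k_{j-1}}-y_j\|^2\le Cq_{k_j}^2$.

Let $\alpha_1,\dots,\alpha_J>0$ have sum at most one. For $1\le j\le J$, apply Theorem 1 with $z=z_{k_{j-1}}$, $y=y_j$, and $\tau=u_{j-1}$. Taking expectations and using $q_{k_j}\le1$, we get
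$$\mathbb E\,s(y_{j-1})^2\le(1+\alpha_j)\,\mathbb E\,s(y_j)^2+C\alpha_j^{-3}\frac{q_{k_j}}{2^jw}.$$
Theorem 1 with $y=z^*$, together with (16), gives $\mathbb E\,s(y_J)^2\le C/(2^Jw)$. We also have $\mathcal R(z_{T+1})\le\|z_{T+1}-y_0\|+s(y_0)$ and $\prod_j(1+\alpha_j)\le3$. Therefore
$$\mathbb E\,\mathcal R(z_{T+1})^2\le C\Big[q_{k_0}^2+\frac1{2^Jw}+\sum_{j=1}^J\alpha_j^{-3}\frac{q_{k_j}}{2^jw}\Big].\tag{19}$$

Since $\mathcal R(z)\le\|z-z^*\|$, the left side of (19) is always at most $C$. We may thus assume $\Gamma_T\le1/4$ when proving (17), and $\tau_k\ge2$ when proving (18).

To prove (17), write $\Gamma=\Gamma_T$. The term $k=0$ in (1) gives $\tau_1\ge\Gamma^{-2}$. We can therefore choose $w=1/\Gamma$, $J=\lfloor\log_2(1/\Gamma)\rfloor$, and $\alpha_j=1/J$. By (1),
$$q_{k_j}\le\max\{\Gamma,\Gamma^2\tau_{k_j}\}\le2\Gamma^2\,2^jw.$$
The right side of (19) is then at most $C\Gamma^2J^4$, as required.

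To prove (18), put $\bar\epsilon=\max_{k\le t\le T}\epsilon_t$ and $w=\min\{\tau_k,2\bar\epsilon^{-1/3}\}$. Let $J$ be the largest integer with $2^Jw\le\tau_k$, and take $\alpha_j=1/(2j^2)$. Then $k_j\ge k$, so $q_{k_j}^2\le2^{j+1}\bar\epsilon w$. In particular, $q_{k_0}^2\le4\bar\epsilon^{2/3}$. If $J\ge1$, then $w=2\bar\epsilon^{-1/3}$, and so $q_{k_j}/(2^jw)\le2^{-j/2}\bar\epsilon^{2/3}$. Since $\sum_jj^62^{-j/2}<\infty$, (19) gives (18).

The last claim follows from (9), (16), and the Cauchy–Schwarz inequality. ∎

With diminishing steps we obtain convergence to a primal-dual optimal pair.

**Corollary 1.** *Let Assumptions 1–4 hold, with $\sum_{t\ge1}\epsilon_t=\infty$ and $\sum_{t\ge1}\epsilon_t^2\le1$. Then $(x_t,\lambda_t)$ converges almost surely to a saddle point.*

**Proof:** For a saddle point $y$, put $Y_t=\|z_t-y\|^2$. By (15), $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+a_t)Y_t+b_t$ for summable nonnegative constants $a_t,b_t$. Any nonnegative adapted sequence with this property converges almost surely [22]. Using a countable dense set of saddle points, we conclude that almost surely $\|z_t-y\|$ converges for every saddle point $y$.

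Letting $T\to\infty$ and then $k\to\infty$ in (18) shows that $\mathcal R(z_t)\to0$ in mean square, and hence almost surely along a subsequence. Some cluster point of the bounded sequence $z_t$ is therefore a saddle point. The distance to this point converges, so its limit is zero. ∎

## V. Lower Bounds and Step-Size Selection

Fix $B\ge8$ and $\delta\in[0,B]$. For given step-sizes, let $W_T$ be the supremum of $(\mathbb E\,\mathcal R(z_{T+1})^2)^{1/2}$ over all instances that satisfy Assumptions 1–4.

Two agents $i$ and $j$ suffice for the lower bounds. For $\omega\in(0,1]$ and $0<\mu\le\mu_0:=1/(2\sqrt B)$, take $\mathcal X=[-1/\omega,1/\omega]$ and
$$f_i=-(\mu\omega+\xi)x_i,\qquad f_j=(\mu\omega+\xi)x_j,\qquad g(x)=\tfrac12\omega^2(x_i-x_j)^2-\tfrac12.\tag{20}$$
Here $\xi$ is a uniform random sign, drawn afresh at each iteration. A saddle point is $z^*=(\frac1{2\omega},-\frac1{2\omega},\mu)$. We start from $z_1=(\frac1{2\omega},-\frac1{2\omega},0)$.

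Since $M=1$ and $|\omega(x_i-x_j)|\le2$, Assumptions 1, 3, and 4 hold. The same bound gives (8) with constant $8$.

The following heuristic explains the example. Oscillations about $z^*$ are damped at the rate $\omega^2\mu$. When $\omega=1$, a constant step $\epsilon$ sustains an amplitude of order $\sqrt{\epsilon/\mu}$, as long as this is below $\mu$. The two quantities meet at $\mu=\epsilon^{1/3}$. The next lemma gives a rigorous statement for arbitrary steps.

**Lemma 3.** *Let $\epsilon_1,\dots,\epsilon_T$ be any positive step-sizes. Suppose that some $k\in\{0,\dots,T\}$ satisfies $q_k\ge\mu$ and $\omega^2\mu\,\tau_{k+1}\le1$. Then $\mathbb E\,\mathcal R(z_{T+1})\ge c\,\omega\mu$ on instance (20).*

**Proof:** See Appendix D. ∎

**Theorem 3** (Worst case for every schedule). *If $\sum_{t=1}^T\epsilon_t^2\le1$, then*
$$c\,\Gamma_T\le W_T\le C\,\Gamma_T\log^2(2/\Gamma_T).$$

**Proof:** The upper bound is (17). For the lower bound, fix $k\in\{0,\dots,T\}$ and choose $\mu=\mu_0q_k$ and $\omega=\min\{1,(q_k\tau_k)^{-1/2}\}$. Lemma 3 applies, and $\omega\mu=\mu_0\min\{q_k,\sqrt{q_k/\tau_k}\}$. Now maximize over $k$. ∎

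We can now compare step-size rules. The lower bounds in parts (b) and (c) below do not restrict $\sum_t\epsilon_t^2$.

**Corollary 2.**

*(a) For a constant step $\epsilon\in[1/T,1/\sqrt T]$, we have $W_T=\Theta\big((\epsilon T)^{-1/2}+\epsilon^{1/3}\big)$.*

*(b) The steps $\epsilon_t=\frac13t^{-3/5}$ give $W_T\le CT^{-1/5}$ for all $T$. Every infinite sequence of positive steps has $\limsup_{T\to\infty}T^{1/5}W_T\ge c$.*

*(c) For $T\ge3$, the steps $\epsilon_t=T^{-1/2-t/(4T)}$ give $W_T\le CT^{-1/4}\log^{5/2}T$. Every choice of $T$ positive steps has $W_T\ge cT^{-1/4}$.*

**Proof:** (a) The upper bound is (18) with $k=1$. The term $k=0$ of (1) equals $(\epsilon T)^{-1/2}$, and it is at least $\epsilon^{1/3}$ if $T<\epsilon^{-4/3}$. Otherwise, the term that corresponds to the last $n=\lceil\epsilon^{-4/3}\rceil$ steps is $\min\{\epsilon\sqrt n,n^{-1/4}\}\ge c\,\epsilon^{1/3}$. Theorem 3 gives the lower bound.

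(b) The squares of the given steps sum to less than one, and (18) with $k=\lceil T/2\rceil$ gives the upper bound.

For the lower bound, suppose that $W_T\le\kappa T^{-1/5}$ for all large $T$, where $\kappa$ is sufficiently small in terms of $B$. Put $\mu=T^{-1/5}$ and $n=\lfloor T^{4/5}\rfloor$. If $q_{T-n+1}\ge\mu$, then the largest $k$ with $q_k\ge\mu$ satisfies $\mu\tau_{k+1}\le\mu^2\sqrt n\le1$. Lemma 3 with $\omega=1$ then contradicts the supposition.

Hence, for every large $T$, the $n$ steps ending at $T$ sum to at most $\mu\sqrt n\le T^{1/5}$. The range $(T/2,T]$ is covered by $O(T^{1/5})$ such windows. Summing over dyadic ranges gives $\tau_1\le CT^{2/5}$ for large $T$. Now Lemma 3 with $k=0$, $\mu=\mu_0$, and $\omega=\min\{1,\tau_1^{-1/2}\}$ gives $W_T\ge cT^{-1/5}$, again a contradiction.

(c) Put $n=\lceil T/\log T\rceil$. The given steps decay geometrically, by a constant factor every $n$ iterations. This has three consequences:

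- $\tau_1\ge c\sqrt T/\log T$.
- For $k>T-n$, we have $q_k\le CT^{-3/4}\sqrt n\le CT^{-1/4}$.
- For $1\le k\le T-n$, we have $q_k\le C\epsilon_k\sqrt n$ and $\tau_k\ge c\,\epsilon_kn$, so $\sqrt{q_k/\tau_k}\le Cn^{-1/4}$.

Since also $\tau_1\le\sqrt T$, we get $T^{-1/4}\le\Gamma_T\le CT^{-1/4}\log^{1/2}T$, and (17) applies.

For arbitrary steps, put $\mu=\mu_0T^{-1/4}$ and let $k\ge0$ be the largest index with $q_k\ge\mu$. Then $\mu\tau_{k+1}\le\mu^2\sqrt T\le1$, and Lemma 3 applies with $\omega=1$. ∎

Knowing the horizon is thus worth a power of $T$ for this method. For the objective value of stochastic subgradient descent, it is worth at most a logarithmic factor [18], [19].

## VI. Random Field Estimation and Source Localization

We now verify the assumptions for quadratic proximity constraints. Suppose that:

- $\mathcal X$ has diameter at most $R$.
- $h_{ij}=\frac12\|x_i-x_j\|_2^2$ and $0<\gamma\le\gamma_{ij}\le R^2$.
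- The stochastic subgradients of each $F_i$ are conditionally unbiased, with conditional second moment at most $L^2$ on $\mathcal X$.
- The method uses the decentralized implementation of Section III, with $\lambda_1=0$.

With $\operatorname{dist}$ denoting graph distance, put
$$\beta=1-\frac{\sqrt{\gamma/2}}{R},\qquad K=\max_i\sum_j\beta^{\operatorname{dist}(i,j)}.$$

**Proposition 2.** *In this setting, Assumptions 1–4 hold with $B$ depending only on $L,R,\gamma,\delta$, and $K$. For a connected subgraph of the planar grid, $K\le\big(\frac{1+\beta}{1-\beta}\big)^2$, whatever the number of nodes.*

**Proof:** Put $w=x_i-x_j$ and $w'=x_i'-x_j'$. The linearization error of $g_e$ is $\frac12\|w-w'\|_2^2$, and $|g_e(x)-g_e(x')|\le R\|w-w'\|_2$. Thus (8) holds with constant $2R^2$. Degrees are at most $K/\beta$, each $F_i$ is $L$-Lipschitz on $\mathcal X$, and $N\le2M$. Assumptions 1 and 3 follow by the Cauchy–Schwarz inequality.

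Any consensus vector is strictly feasible, so a saddle point exists. It remains to bound $\lambda^*$. Fix a node $i$ and a point $o\in\mathcal X$. Put $\pi_j=\beta^{\operatorname{dist}(i,j)}$ and $v_j=\pi_j(o-x_j^*)$. Since $x^*+v\in\mathcal X^N$ and $x^*$ minimizes $\mathcal L(\cdot,\lambda^*)$ on that set,
$$0\le LRK+\sum_{e=(j,k)}\lambda_e^*\,(x_j^*-x_k^*)^\top(v_j-v_k).$$

Consider an edge with $\lambda_e^*>0$, oriented so that $\pi_j\ge\pi_k\ge\beta\pi_j$. Its constraint is active, so $\zeta:=\|x_j^*-x_k^*\|_2\ge\sqrt{2\gamma}$. From
$$v_j-v_k=-\pi_j(x_j^*-x_k^*)+(\pi_j-\pi_k)(o-x_k^*)$$
we obtain
$$(x_j^*-x_k^*)^\top(v_j-v_k)\le-\pi_j\zeta\big(\zeta-(1-\beta)R\big)\le-\gamma\pi_j.$$
Every edge at $i$ therefore has $\lambda_e^*\le LRK/\gamma$. Since $i$ was arbitrary, Assumption 4 holds.

On a subgraph of the grid, graph distance is at least $\ell_1$ distance. Summing a geometric series in each coordinate gives the bound on $K$. ∎

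For the random field problem (3) on a grid, Theorem 2 therefore holds uniformly in $N$, with no rank condition on the matrices $H_i$. It also covers the rank-one least squares losses used for source localization in [1], when these are coupled by quadratic constraints on a compact domain. It does not cover the log-sum-exp constraint used in those experiments, which has no feasible point.

## VII. Conclusion

Under curved proximity constraints, the stochastic saddle point method converges without averaging. For schedules whose squared steps sum to at most one, (1) gives its worst-case residual up to a squared logarithm. For constant steps $\epsilon\in[1/T,1/\sqrt T]$, and for the best horizon-free rate, the bounds match up to constants.

We have not closed the logarithmic gap for general schedules. Our lower bounds also leave open whether suboptimality or constraint violation alone decays faster than the residual. They do not apply to adaptive steps or to separate primal and dual step-sizes.

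## Appendix A: Proof of Proposition 1

Let $y=(x',\lambda')$ attain the minimum in (7), and let $(a_x,a_\lambda)\in Ay$ have norm $s(y)$. By (5),
$$g(x')\le-a_\lambda,\qquad\lambda'^\top g(x')=-\lambda'^\top a_\lambda.$$
Thus $\|[g(x')]_+\|\le s(y)$, and the first claim follows from Assumption 1.

Convexity and feasibility of $x^*$ give $\mathcal L(x',\lambda')\le F(x^*)+a_x^\top(x'-x^*)$. The saddle point property gives $F(x')+\lambda^{*\top}g(x')\ge F(x^*)$. Together,
$$-Bs(y)\le\frac{F(x')-F(x^*)}M\le\langle a_x,x'-x^*\rangle+\langle a_\lambda,\lambda'\rangle\le s(y)\big(\|y-z^*\|+B\big).$$
The second claim follows from $\|y-z\|\le\mathcal R(z)\le\|z-z^*\|$ and Assumption 1. ∎

## Appendix B: Proof of Lemma 1

Write $g_e=g_e(x(u))$ and $g_e'=g_e(x'(u))$. These are Lipschitz functions of $u$. By (5), $\dot\lambda=g-m$ almost everywhere, with $m\le0$ and $m^\top\lambda=0$. A nonnegative function has zero derivative at any interior time where it vanishes and is differentiable. Hence, almost everywhere,
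$$\dot\lambda_e=g_e\mathbf 1\{\lambda_e>0\},\qquad m_e=g_e\mathbf 1\{\lambda_e=0\},\qquad g_e\dot\lambda_e=\dot\lambda_e^2.\tag{21}$$

*Proof of (10).* The sum rule for subdifferentials and (8) give
$$-\dot x^\top(x-x')\ge\mathcal L(x,\lambda)-\mathcal L(x',\lambda)+B^{-1}\sum_e\lambda_e(g_e-g_e')^2.$$
Add the same inequality with the trajectories exchanged. The Lagrangian terms sum to $(\lambda-\lambda')^\top(g-g')$. For the dual variables,
$$-(\dot\lambda-\dot\lambda')^\top(\lambda-\lambda')=-(\lambda-\lambda')^\top(g-g')-m^\top\lambda'-m'^\top\lambda.$$
Adding the primal and dual relations yields
$$-\frac M2\frac d{du}\|z-z'\|^2\ge\sum_e\Big[B^{-1}(\lambda_e+\lambda_e')(g_e-g_e')^2+\lambda_e'|m_e|+\lambda_e|m_e'|\Big].\tag{22}$$

We claim that each summand is at least $(2B)^{-1}(\lambda_e+\lambda_e')(\dot\lambda_e-\dot\lambda_e')^2$. This is immediate from (21) if both multipliers are positive or both vanish. If $\lambda_e>0=\lambda_e'$, then $\dot\lambda_e-\dot\lambda_e'=(g_e-g_e')+m_e'$ with $|m_e'|\le B$. Its square is at most $2(g_e-g_e')^2+2B|m_e'|$, as required. The remaining case is symmetric. Integrating (22) gives (10).

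*Proof of (11).* Apply (22) with $z'(u)=z(u+\sigma)$, where $\sigma>0$. The initial distance is at most $\sigma s(z(0))$. Integrate, divide by $\sigma^2$, and let $\sigma\downarrow0$. Fatou's lemma gives
$$\frac1M\sum_e\int_0^\tau\lambda_e\dot g_e^2\,du\le B\bar s^2.$$

Put $\phi_e=\min\{\lambda_e,\ell\}$. By (21) and integration by parts,
$$\int_0^\tau\dot\lambda_e^2\,\mathbf 1\{\lambda_e<\ell\}\,du=\int_0^\tau\dot\phi_eg_e\,du=\big[\phi_eg_e\big]_0^\tau-\int_0^\tau\phi_e\dot g_e\,du.$$

Whenever $\lambda_e>0$, every element of $Az$ has dual coordinate $-g_e$ at $e$. Thus $M^{-1}\sum_e\phi_e|g_e|\le\ell\bar s$ at all times, which bounds the boundary terms. Since $\phi_e\le\sqrt{\ell\lambda_e}$, the Cauchy–Schwarz inequality gives
$$\frac1M\sum_e\int_0^\tau\phi_e|\dot g_e|\,du\le\bar s\sqrt{B\ell\tau}.$$
This proves (11).

*Proof of (12).* For almost every $u$, the point $x(u)$ minimizes $x\mapsto\mathcal L(x,\lambda(u))+\dot x(u)^\top x$ over $\mathcal X^N$. Hence $\sigma\mapsto\mathcal L(x(\sigma),\lambda(u))+\dot x(u)^\top x(\sigma)$ is minimal at $\sigma=u$. Its derivative there vanishes whenever $x$, $F\circ x$, and $g\circ x$ are differentiable at $u$. Together with (21), this gives almost everywhere
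$$\frac1M\frac d{du}\mathcal L(z(u))=\|\dot\lambda\|^2-\|\dot x\|^2=2\|\dot\lambda\|^2-\|\dot z\|^2.\tag{23}$$

For any $a\in Az$ and $a'\in Az'$, (5) and convexity give
$$\mathcal L(x,\lambda)-\mathcal L(x',\lambda)\le a_x^\top(x-x'),\qquad\mathcal L(x',\lambda)-\mathcal L(x',\lambda')\le-a_\lambda'^\top(\lambda-\lambda').$$
By symmetry and (6), $|\mathcal L(z(u))-\mathcal L(z'(u))|/M\le2\bar sd$ for all $u$. Subtracting the identities (23) for the two trajectories and integrating gives (12). ∎

## Appendix C: Proof of Lemma 2

Write $\epsilon=\epsilon_t$, $\hat a=(\hat v_t,-\hat g_t)$, and $b=(0,\delta\lambda_t)$. Then $z_{t+1}=\mathcal P_Z[z_t-\epsilon\hat a-\epsilon^2b]$, and $a:=\mathbb E[\hat a\mid\mathcal F_t]$ belongs to $Az_t$.

Put $y(u)=S_uy$ and $\bar a=(y-S_\epsilon y)/\epsilon$. By (6), $\|\bar a\|\le s(y)$, and $\|y(u)-y\|\le\epsilon s(y)$ for $u\le\epsilon$. Monotonicity gives $\langle a+\dot y(u),z_t-y(u)\rangle\ge0$ almost everywhere. Averaging over $u\in[0,\epsilon]$,
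$$\langle a-\bar a,z_t-y\rangle\ge-\epsilon s(y)\big(\|a\|+s(y)\big).$$

Since $S_\epsilon y\in Z$, projecting does not increase the distance to it. Expanding $\|z_t-y-\epsilon(\hat a-\bar a+\epsilon b)\|^2$ shows that the left side of (15) is at most
$$\|z_t-y\|^2+2\epsilon^2s(y)\big(\|a\|+s(y)\big)+2\epsilon^2\|b\|\|z_t-y\|+\epsilon^2\,\mathbb E\big[\|\hat a-\bar a+\epsilon b\|^2\mid\mathcal F_t\big].$$
Assumption 3, $\delta\le B$, and $\epsilon\le1$ now give (15).

Take $y=z^*$ and use $\|\lambda_t\|\le B+\|z_t-z^*\|$. Then
$$\mathbb E\|z_{t+1}-z^*\|^2\le(1+C\epsilon_t^2)\,\mathbb E\|z_t-z^*\|^2+C\epsilon_t^2.$$
Since $q_1\le1$, the first bound in (16) follows. It implies $\mathbb E\|\lambda_t\|^2\le C$ and, by Assumption 3, $\mathbb E\,s(z_k)^2\le C$ for $k\le T$.

Finally, apply (15) with $y=S_{\tau_k-\tau_t}z_k$ for $t=k,\dots,l-1$. Here $s(y)\le s(z_k)$ by (6). Taking expectations and iterating gives the second bound in (16). ∎

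## Appendix D: Proof of Lemma 3

By symmetry, all iterates satisfy $x_j=-x_i$.

*Step 1: the residual controls the distance.* We show that every $z\in Z$ with $x_j=-x_i$ satisfies
$$\mathcal R(z)\ge c\,\omega\min\{\|z-z^*\|,\mu\}.\tag{24}$$

We may assume that $\varrho:=\mathcal R(z)\le\omega\mu/10$. Let $y=(y_i,y_j,\lambda')$ attain (7), and put $U=\omega(y_i-y_j)$. Then $|y_i+y_j|\le2\varrho$ and $(U^2-1)/2\le s(y)\le\varrho$. Both $y_i$ and $y_j$ are therefore interior points of $\mathcal X$.

The primal coordinates in (5) now give $|\lambda'U-\mu|\le\varrho/\omega\le\mu/10$. Hence $\lambda'>0$ and $U>0$. The dual coordinate then gives $|U^2-1|\le2\varrho$, so $|U-1|\le2\varrho$. These bounds imply $\|y-z^*\|\le C\varrho/\omega$. Since $\|z-y\|\le\varrho$, (24) follows.

*Step 2: one iteration.* Put
$$a=x_i-x_j-1/\omega,\qquad b=\lambda-\mu,\qquad D=\|z-z^*\|^2=a^2/2+b^2.$$
Before projection, a step of size $\epsilon$ produces
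$$\tilde a=a-2\epsilon(\omega b+\omega^2\lambda a-\xi),\qquad\tilde b=b+\epsilon\big(\omega a+\tfrac12\omega^2a^2\big)-\delta\epsilon^2\lambda.\tag{25}$$
Write $D^+$ for the next value of $D$. Expectations in this step are conditional on the current iterate.

Let $r=\mu/4$ and $\varphi(D)=1-[1-D/r^2]_+^2$. The function $\varphi$ is concave and nondecreasing, its derivative is $(2/r^4)$-Lipschitz, and
$$\min\{D/r^2,1\}\le\varphi\le2\min\{D/r^2,1\},\qquad D\varphi'\le\varphi,\qquad\varphi'\ge2(1-\varphi)/r^2.\tag{26}$$

Let $c_1\le1/2$ be a sufficiently small constant. The constants $C$ below do not depend on $c_1$. We claim that if $\epsilon\le c_1r$, then
$$\mathbb E\,\varphi(D^+)\ge(1-\nu)\varphi(D)+\epsilon^2/r^2,\qquad\nu:=5\epsilon\omega^2\mu+C\epsilon^2/r^2.\tag{27}$$

The unprojected step has length at most $C\epsilon(1+\sqrt D)$. If $D\ge4r^2$, this is at most $\sqrt D/2$. Then $\varphi(D^+)=\varphi(D)=1$, and (27) holds.

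If $D<4r^2$, the unprojected point lies within $3r$ of $z^*$, so neither projection acts. The variance of $\tilde a$ is $4\epsilon^2$, so (25) gives
$$\mathbb E[D^+-D]\ge2\epsilon^2-\epsilon\omega^2(\lambda+\mu)a^2-2\delta\epsilon^2\lambda b\ge\epsilon^2-5\epsilon\omega^2\mu D.$$
Here we used $|b|\le\mu/2$ and $\delta\mu^2\le1/4$. Also, $(D^+-D)^2\le C(\epsilon^2D+\epsilon^4)$ and $D/r^2\le4\varphi(D)$. Taylor's inequality and (26) yield, with $\varphi=\varphi(D)$,
$$\mathbb E\,\varphi(D^+)\ge\varphi+\frac{2\epsilon^2}{r^2}(1-\varphi)-5\epsilon\omega^2\mu\,\varphi-\frac{C\epsilon^2}{r^2}(\varphi+c_1^2).$$
This implies (27) when $Cc_1^2\le1$.

Now suppose that $\epsilon>c_1r$. The two possible values of $\tilde a$ differ by $4\epsilon$, so $|\tilde a|\ge2c_1r$ with probability at least $1/2$. The projection clips $\tilde a$ to an interval containing $[-1,1]$, which preserves this inequality. By (26),
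$$\mathbb E\,\varphi(D^+)\ge c_1^2.\tag{28}$$

*Step 3: the final window.* Let $p_t=\mathbb E\,\varphi(\|z_t-z^*\|^2)$. Let $l\in\{0,\dots,T\}$ be the largest index with $q_l\ge c_1r$. Then $l\ge k$ and $q_{l+1}<c_1r$.

For every $t>l$, (27) applies with $\nu_t\le1/2$. Moreover,
$$\sum_{t>l}\nu_t\le5\omega^2\mu\tau_{k+1}+Cc_1^2\le6.$$
Since $1-\nu\ge\exp(-2\nu)$ on $[0,1/2]$,
$$p_{T+1}\ge\exp(-12)\,\big(p_{l+1}+q_{l+1}^2/r^2\big).$$

The last factor is at least $c_1^2$ in each of three cases:

- If $l=0$, then $p_1=1$.
- If $l\ge1$ and $\epsilon_l>c_1r$, then $p_{l+1}\ge c_1^2$ by (28).
- Otherwise $p_{l+1}\ge\epsilon_l^2/r^2$ by (27), so the factor is at least $q_l^2/r^2\ge c_1^2$.

By (24) and (26), $\mathbb E\,\mathcal R(z_{T+1})\ge c\,\omega r\,p_{T+1}\ge c\,\omega\mu$. ∎
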